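# What Is Symmetry Worth When Attrition Is Balanced? Efficient Inference for Shape-Restricted Lee Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both arms of an experiment have the same response rate, Lee's (2009) bounds collapse to a point, and a shape restriction on the always-takers has nothing left to identify. This study shows that the restriction then determines how precisely the treatment effect can be learned. We assume stochastic monotonicity in a known direction and a trimming share that is zero or of order $n^{-1/2}$. For a general shape restriction, we bound from below the excess length of every uniformly valid confidence bound. The variance of an influence function is replaced by its variance plus $\kappa$ times its squared supremum, where $\kappa$ is fixed by the design and the response rates. Without a shape restriction, root-$n$ inference on unbounded outcomes is therefore impossible. For densities that have finite Fisher information and are positive at the centre, we evaluate and attain the bound under both restrictions of Okamoto (2025). Under mean-median coincidence, with support unbounded on both sides, Okamoto's quantile estimator is efficient. Under symmetry and balanced attrition, the efficient procedure clips the location score. For normal outcomes, it uses Huber's estimator with contamination odds $\kappa$.

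## 1 Introduction

Most field experiments lose some outcomes to attrition. If treatment moves everyone's response in the same direction, the outcome distribution of the treated respondents is a mixture

$$F_1=(1-\varepsilon)G+\varepsilon H .$$

Here $G$ belongs to the always-takers, who respond in either arm, and $H$ is arbitrary. The trimming share $\varepsilon$ is identified by the two response rates. Lee (2009) bounds the mean of $G$ by discarding a share $\varepsilon$ from either tail of $F_1$. Okamoto (2025) permits random violations of monotonicity and adds a shape restriction. If $G$ is symmetric, or merely has its mean equal to its median, that mean lies between two central quantiles of $F_1$.

This theory leaves two matters open. First, its asymptotics keep $\varepsilon$ positive and fixed, whereas the estimated share is often comparable to its standard error. In Okamoto's application it is 5.4%, with a standard error of about 3 percentage points. Second, the theory values a restriction by the identified set it produces. At $\varepsilon=0$ that set is a point with or without the restriction, and for $\varepsilon>0$ Okamoto obtains the same bounds from both restrictions.

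This article asks what the restrictions are worth when attrition is balanced, or nearly so. The researcher cannot distinguish $\varepsilon=0$ from a share of order $n^{-1/2}$, and a valid confidence bound must allow for both. We show that at $\varepsilon=0$ such a bound behaves, at best, as if each treated respondent contributed the variance

$$V=\inf_{\psi}\left\{\mathbb E[\psi^2]+\kappa\,(\operatorname{ess\,sup}\psi)^2\right\}. \tag{1.1}$$

The infimum runs over the influence functions of the mean that the shape restriction admits. Under exact monotonicity, $\kappa$ is the attrition rate divided by the share assigned to control. Setting $\kappa=0$ gives the classical semiparametric efficiency bound.

Formula (1.1) separates three cases. In the last two, the always-takers' density $f$ is assumed to have finite Fisher information and to be positive at its mean $\mu$.

1. With no shape restriction, $V=\infty$ for outcomes that are unbounded above, although the effect is point identified.
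2. Under mean-median coincidence, with support unbounded on both sides, $V=(1+\kappa)/\{4f(\mu)^2\}$. This is the variance of Okamoto's estimator.
3. Under symmetry, the optimal $\psi$ is a clipped location score. For unimodal densities, the efficiency of the quantile estimator lies between $\kappa/(1+\kappa)$ and one, and both limits are sharp.

We also treat trimming shares of order $n^{-1/2}$ and construct confidence bounds that attain the lower bound in cases 2 and 3. Their uniform validity requires neither a smooth outcome distribution nor a small trimming share.

After a review of the literature, Section 2 derives the general lower bound and Section 3 evaluates it under the two restrictions. Section 4 constructs the efficient procedures. Section 5 reports magnitudes, and Section 6 concludes. Proofs are in the Appendix.

### Related Literature

The trimming argument goes back to Horowitz and Manski (1995). Symmetry is used to narrow selection bounds by Okamoto (2025), the closest study to ours, and in a different selection model by Miratrix et al. (2018).

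Recent work on estimating Lee-type bounds targets the endpoints of the identified set (Semenova, 2025; Semenova et al., 2026). Heiler et al. (2024) show that covariate-adjusted endpoints are not pathwise differentiable when treatment leaves selection unchanged with positive probability, and they propose smooth outer bounds. These studies do not restrict the shape of $G$. Imbens and Manski (2004) and Stoye (2009) study coverage as an identified set collapses. Our question is how short a valid bound can be there. Montiel Olea et al. (2026) use shrinking identified sets to study treatment choice, and Ma et al. (2026) study adaptive confidence intervals in a contamination model for missing data.

Our methods come from robust statistics. Clipped scores, and the trade-off between the variance and the supremum of an influence function, are due to Huber (1964) and Hampel (1974). Rieder (1994, 2014) develops the theory of shrinking contamination neighbourhoods. We take the excess-length criterion and the two-point duality argument from Donoho (1994) and Armstrong and Kolesár (2018, 2021). In that literature, the size of the neighbourhood is an input chosen by the analyst, and a neighbourhood of size zero costs nothing. Here it is an unknown parameter measured with noise. The supremum therefore enters the variance itself, and the experiment determines the clipping constant. Adaptation to an unknown symmetric density follows Stone (1975) and Beran (1978), with the pilot-sample device of Bickel (1982).

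## 2 An Efficiency Bound under Small Differential Attrition

### 2.1 Selection Model and Honest Confidence Bounds

There are $n$ independent copies of $(Y_1^*,Y_0^*,S_1,S_0,D)$, consisting of potential outcomes, potential response indicators and a binary treatment. We observe $D$, $S=S_D$ and $Y=SY_D^*$. The target is

$$\tau=\mathbb E[Y_1^*-Y_0^*\mid S_0=S_1=1].$$

Let $G$ be the law of $Y_1^*$ given $S_0=S_1=1$, and let $\mu$ be its mean. The first two assumptions are those of Okamoto (2025).

**Assumption 2.1 (Independent Assignment).** $D$ is independent of $(Y_1^*,Y_0^*,S_1,S_0)$.

**Assumption 2.2 (Stochastic Monotonicity).** For a known $\vartheta_L\in(0,1]$, $\mathbb P[S_1=1\mid S_0=1]\ge\vartheta_L$. Given $S_0=1$, the indicator $S_1$ is independent of $(Y_1^*,Y_0^*)$.

**Assumption 2.3 (Shape Restriction).** $G$ belongs to a known class $\mathcal G$ of laws with finite mean.

Exact monotonicity is the case $\vartheta_L=1$. We allow $\vartheta_L$ to vary with $n$, provided it has a positive limit.

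Write $p=\mathbb P[D=1]$ and $\alpha_d=\mathbb P[S=1\mid D=d]$. Let $F_d$ be the law of $Y$ given $D=d$ and $S=1$, and let $\eta$ and $\sigma_0^2$ be the mean and variance of $F_0$. Always-takers make up at least a share $\vartheta_L\alpha_0/\alpha_1$ of the treated respondents. Hence, for some law $H$,

$$\tau=\mu-\eta,\qquad F_1=(1-\varepsilon)G+\varepsilon H,\qquad \varepsilon=1-\vartheta_L\alpha_0/\alpha_1\ge0. \tag{2.1}$$

Conversely, take any $(p,\alpha_0,G,H,F_0)$ with $\alpha_0<1$ and any small $\varepsilon\geq0$, and put $\alpha_1=\vartheta_L\alpha_0/(1-\varepsilon)$. Give $(S_0,S_1)=(1,1),(1,0),(0,1),(0,0)$ the probabilities

$$\vartheta_L\alpha_0,\qquad(1-\vartheta_L)\alpha_0,\qquad\varepsilon\alpha_1,\qquad1-\alpha_0-\varepsilon\alpha_1 .$$

Draw $(Y_1^*,Y_0^*)$ from $G\otimes F_0$ if $S_0=1$ and from $H\otimes F_0$ otherwise, and assign $D$ independently. This structure satisfies Assumptions 2.1 and 2.2 and generates (2.1).

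Fix $\gamma\in(0,1/2)$ and let $z=\Phi^{-1}(1-\gamma)$. Let $\mathcal P_n(C)$ contain the structures that satisfy Assumptions 2.1–2.3 and

$$p,\alpha_0,\alpha_1\in[1/C,\,1-1/C],\qquad \sigma_0^2\ge1/C,\qquad\int|y-\eta|^3\,dF_0\le C .$$

A lower confidence bound $L_n$ is *honest for* $\mathcal G$ if, for every $C$,

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n(C)}P[L_n\le\tau]\ge1-\gamma .$$

Upper bounds are handled by changing the sign of the outcome. Each end of an honest two-sided interval is an honest one-sided bound, so our lower bounds also constrain intervals.

We compare honest bounds along the following sequences. Fix:

- $p,\alpha_0\in(0,1)$ and $c\ge0$;
- a law $F_0$ with positive variance and finite third moment;
- a law $F\in\mathcal G$ with finite variance;
- a law $H$ with bounded density with respect to $F$.

Let $\bar\alpha_1=\alpha_0\lim\vartheta_L$ and $N=np\bar\alpha_1$, which is approximately the number of treated respondents. The *benchmark* $P_n$ is the structure above with $G=F$ and $\varepsilon=c/\sqrt N$. We call attrition *balanced* if $c=0$. In that case $H$ plays no role, and under exact monotonicity the response rates are equal. The researcher does not know that the data come from a benchmark.

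For $\beta\in(\gamma,1)$, the asymptotic $\beta$-quantile of excess length is

$$e_\beta(L)=\inf\Big\{h:\ \limsup_{n\to\infty}P_n\big[\sqrt N(\tau-L_n)\le h\big]\ge\beta\Big\}.$$

Throughout, $\zeta=z+\Phi^{-1}(\beta)>0$ and $\inf\emptyset=\infty$.

### 2.2 The Lower Bound

Define $\kappa=\kappa_1+\kappa_0$ and $\omega$ by

$$\kappa_1=1-\bar\alpha_1,\qquad\kappa_0=\frac{p\bar\alpha_1(1-\alpha_0)}{(1-p)\alpha_0},\qquad\omega=\frac{p\bar\alpha_1\sigma_0^2}{(1-p)\alpha_0}.$$

The sample analogues $\hat\varepsilon$ and $\hat\eta$ have asymptotic variances $\kappa/N$ and $\omega/N$. If $\vartheta_L\to1$, then $\kappa=(1-\alpha_0)/(1-p)$.

From now on, $\mathbb E$ denotes expectation under $Y\sim F$, and $L_2^0(F)$ is the space of square-integrable functions with mean zero. A *tangent space* is a linear subspace $T\subset L_2^0(F)$ with the following property. For each $g\in T$ there is a path $G_t\in\mathcal G$, $t\downarrow0$, that is differentiable in quadratic mean at $F$ with score $g$ and has mean $\mu+t\,\mathbb E[Yg]+o(t)$. The *influence functions* of the mean are

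$$\Psi=\{\psi\in L_2^0(F):\ \mathbb E[\psi g]=\mathbb E[Yg]\text{ for all }g\in T\}.$$

For $\psi\in\Psi$, put

$$M(\psi)=\operatorname*{ess\,sup}_F\psi,\qquad\sigma(\psi)^2=\mathbb E[\psi^2]+\kappa M(\psi)^2+\omega .$$

To interpret these quantities, consider an estimator of $\mu$ with influence function $\psi$. Contamination can raise it by about $\varepsilon M(\psi)$. Subtracting $\hat\varepsilon M(\psi)$ protects against this bias but adds $\kappa M(\psi)^2/N$ to the variance, even when $\varepsilon=0$. The next theorem shows that no honest procedure avoids this cost.

**Theorem 1.** *Consider a benchmark and a tangent space of $\mathcal G$ at $F$. Every bound that is honest for $\mathcal G$ satisfies, for all $\beta\in(\gamma,1)$,*

$$e_\beta(L)\ \ge\ B:=\inf_{\psi\in\Psi:\,M(\psi)<\infty}\left\{c\Big(M(\psi)-\int\psi\,dH\Big)+\zeta\,\sigma(\psi)\right\}.$$

*In particular, $B=\zeta\sqrt{V+\omega}$ when $c=0$, with $V$ as in (1.1).*

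Thus root-$n$ inference is possible only if the restriction gives the mean an influence function that is bounded above. Without a restriction, the only candidate is $y-\mu$.

**Corollary 1.** *Consider a benchmark, and suppose $\mathcal G$ contains every law $G\ll F$ with $1/2\le dG/dF\le2$. Let $\bar y$ be the upper end of the support of $F$, and let $L_n$ be honest. If $\bar y=\infty$, then*

$$\limsup_{n\to\infty}P_n\big[\sqrt N(\tau-L_n)\le h\big]\le\gamma\quad\text{for every }h .$$

*If $\bar y<\infty$ and $c=0$, then $e_\beta(L)\ge\zeta\{\mathbb E[(Y-\mu)^2]+\kappa(\bar y-\mu)^2+\omega\}^{1/2}$.*

This differs from the impossibility result of Bahadur and Savage (1956), which rests on uncontrolled tails. Corollary 1 applies even if every law in $\mathcal G$ has Gaussian tails. The obstacle is that a few undetected extra respondents may occupy the upper tail of the observed distribution.

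## 3 The Value of the Symmetry Assumption

Okamoto's two restrictions are

$$\mathcal G^{\mathrm m}=\{G:\ G(y<\mu)=G(y>\mu)\},\qquad\mathcal G^{\mathrm s}=\{G:\ G\text{ is symmetric about }\mu\},$$

where $\mu$ is the mean of $G$. For continuous laws, the first says that the mean is a median. The next condition is imposed on the benchmark only, and not on the class over which coverage is required.

**Assumption 3.1 (Regular Benchmark).** $F$ has an absolutely continuous density $f$ with $f(\mu)>0$. Its score $\ell=-f'/f$ satisfies $\mathbb E[\ell^2]<\infty$.

### 3.1 Mean-Median Coincidence

Let $\psi^{\mathrm m}(y)=\operatorname{sgn}(y-\mu)/\{2f(\mu)\}$ be the influence function of the median, and put

$$V^{\mathrm m}=\frac{1+\kappa}{4f(\mu)^2}.$$

**Theorem 2.** *Consider a benchmark with $F\in\mathcal G^{\mathrm m}$ that satisfies Assumption 3.1 and has support unbounded on both sides. Every bound that is honest for $\mathcal G^{\mathrm m}$ satisfies*

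$$e_\beta(L)\ \ge\ B^{\mathrm m}:=\frac{c\,H(y<\mu)}{f(\mu)}+\zeta\sqrt{V^{\mathrm m}+\omega}.$$

Okamoto estimates the lower endpoint by the sample $(1-\hat\varepsilon)/2$-quantile of the treated respondents, minus $\hat\eta$. The variance formula in Corollary 2 of that paper, evaluated at $\varepsilon=0$, gives $(V^{\mathrm m}+\omega)/N$. Theorem 4 below shows that an honest version of this procedure attains $B^{\mathrm m}$ for all $c$, $H$ and $\beta$ at once.

**Remark 1 (Zero Skewness).** A zero third central moment is another one-dimensional consequence of symmetry, but it does not restore the root-$n$ rate. Suppose $F$ satisfies this restriction, has six moments, and has support unbounded on both sides. Every influence function is then a polynomial of degree one or three, so $B=\infty$. The proof accompanies that of Theorem 2.

### 3.2 Symmetry

For $k>0$, define the clipped score and two associated constants:

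$$\ell_k=\max\{-k,\min\{\ell,k\}\},\qquad s_k=\mathbb E[\ell\,\ell_k],\qquad R_k=\big\{\mathbb E[\ell_k^2]+\kappa k^2+\omega s_k^2\big\}^{1/2}.$$

For $\lambda\ge0$, consider the equation

$$\mathbb E\big[(|\ell|-k)_+\big]=\kappa k+\lambda R_k . \tag{3.1}$$

Both sides are continuous in $k$. The left side is nonincreasing and positive at zero, while the right side increases strictly from zero to infinity. Hence there is exactly one root.

**Theorem 3.** *Consider a benchmark with $F\in\mathcal G^{\mathrm s}$ that satisfies Assumption 3.1. Suppose that $c=0$ or that $H$ is symmetric about $\mu$, as when $H=F$. Let $k$ solve (3.1) with $\lambda=c/\zeta$. Every bound that is honest for $\mathcal G^{\mathrm s}$ satisfies*

$$e_\beta(L)\ \ge\ B^{\mathrm s}:=\zeta\,\frac{1+\omega s_k}{R_k}=cM(\psi^{\mathrm s})+\zeta\sigma(\psi^{\mathrm s}),\qquad\psi^{\mathrm s}=\frac{\ell_k}{s_k}.$$

*When $c=0$, $B^{\mathrm s}=\zeta\sqrt{V^{\mathrm s}+\omega}$ with $V^{\mathrm s}=1/s_k$.*

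Under balanced attrition, $s_k$ takes the place of the Fisher information $\mathbb E[\ell^2]$. It is strictly smaller, because (3.1) forces $|\ell|>k$ with positive probability.

**Example 1 (Normal Outcomes).** Let $F$ be normal with unit variance, and let $c=0$. With $\varphi$ the standard normal density, (3.1) and Theorem 3 give

$$\frac{2\varphi(k)}{k}-2\Phi(-k)=\kappa,\qquad V^{\mathrm s}=\frac1{2\Phi(k)-1}.$$

The first equation is Huber's (1964) equation for the minimax estimator under a contamination fraction $\kappa/(1+\kappa)$. Suppose half the sample is treated, both arms lose 10%, and monotonicity is exact. Then $\kappa=0.2$. The efficient procedure clips as if one observation in six were contaminated, although none is.

The next result measures how much the quantile estimator loses under symmetry.

**Corollary 2.** *Let $F\in\mathcal G^{\mathrm s}$ satisfy Assumption 3.1, and let $c=0$. Then $V^{\mathrm s}/V^{\mathrm m}\le\{f(\mu)/\max f\}^2$. If $f$ is unimodal, then*

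$$\frac{\kappa}{1+\kappa}\le\frac{V^{\mathrm s}}{V^{\mathrm m}}\le1 .$$

*The Laplace density attains the upper limit, and the lower limit cannot be raised.*

When the observed density is symmetric and unimodal, the tail condition in Okamoto's Theorem 2 holds, and both restrictions give the same sharp endpoints. Yet in the design of Example 1, their efficient variances $V^{\mathrm m}$ and $V^{\mathrm s}$ can differ by a factor approaching six.

## 4 Estimation and Inference

### 4.1 An Honest Bound for a Given Score

Let $w:\mathbb R\to[-1,1]$ be odd and of bounded variation. Under symmetry, (2.1) implies

$$\int w(y-\mu)\,dF_1(y)\le\varepsilon . \tag{4.1}$$

For $w=\operatorname{sgn}$, mean-median coincidence suffices. We invert a test of (4.1). A candidate effect $\tau$ corresponds to the centre $m=\hat\eta+\tau$, which is noisy, and the left side of (4.1) need not be smooth in the centre. The test therefore includes a penalty for observed nonlinearity.

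Let $N_d$ be the number of respondents in arm $d$. Put $\delta=n^{-1/2}\log n$ and $\hat\varepsilon=1-\vartheta_L\hat\alpha_0/\hat\alpha_1$, which is not truncated at zero. Define

$$A(x)=\frac1{N_1}\sum_{i:\,D_iS_i=1}w(Y_i-x),\qquad\hat s(m)=\frac{A(m-\delta)-A(m+\delta)}{2\delta},$$

$$\hat r(m)=\sup_{|x|\le2\delta}\big|A(m+x)-A(m)+\hat s(m)x\big| .$$

Let $\hat v(m)$ be the supremum, over $|x-m|\le\delta$, of the sample variance of $w(Y_i-x)$ among treated respondents. The standard errors are given by

$$\mathrm{se}_\varepsilon^2=(1-\hat\varepsilon)^2\sum_{d=0}^1\frac{1-\hat\alpha_d}{N_d},\qquad\mathrm{se}_\eta^2=\frac{\hat\sigma_0^2}{N_0},\qquad\mathrm{se}(m)^2=\frac{\hat v(m)}{N_1}+\mathrm{se}_\varepsilon^2+\hat s(m)^2\,\mathrm{se}_\eta^2 .$$

Let $\hat y$ be the sample quantile of the treated respondents at level $(1-\hat\varepsilon)/2-\delta$. The confidence bound is

$$\hat L=\inf\big\{m\ge\hat y-\delta:\ A(m)-\hat\varepsilon\le z\,\mathrm{se}(m)+3\hat r(m)\big\}-\hat\eta . \tag{4.2}$$

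Set $\hat L=-\infty$ if any ingredient is undefined.

### 4.2 Unknown Density

To choose $w$, reserve $\lfloor\sqrt n\rfloor$ units as a pilot sample and compute (4.2) from the rest. Let $\tilde\mu$ be the median of the pilot's treated respondents. With $a=n^{-1/20}$, let $\tilde p_j$ be the fraction of them for whom $|Y_i-\tilde\mu|\in[ja,(j+1)a)$.

For $|y|\in[ja,(j+1)a)$ and $0\le j<a^{-2}$, put

$$\tilde f(y)=\frac{\tilde p_j}{2a},\qquad\tilde q(y)=\operatorname{sgn}(y)\,\frac{\tilde p_j-\tilde p_{j+1}}{2a^2}.$$

Set both functions to zero elsewhere. They estimate $f(\mu+y)$ and $-f'(\mu+y)$. Let $\tilde\ell=\tilde q/\tilde f$, with $\tilde\ell=0$ where $\tilde f=0$, and let $\tilde\ell_k$ be its clipped version.

Fix $\lambda\ge0$. In (3.1), replace $\kappa$ and $\omega$ by their pilot analogues. Replace $\mathbb E[(|\ell|-k)_+]$, $\mathbb E[\ell_k^2]$ and $s_k$ by

$$\int(|\tilde q|-k\tilde f)_+,\qquad\int\tilde\ell_k^2\,\tilde f,\qquad\int\tilde\ell_k\,\tilde q .$$

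Call the positive root $\tilde k$, and take $\tilde w=\tilde\ell_{\tilde k}/\tilde k$. If this is undefined, take $\tilde w=\operatorname{sgn}$.

**Theorem 4.**

*(i) The bound $\hat L$ is honest for $\mathcal G^{\mathrm s}$ for any odd $w$ of bounded variation with $|w|\le1$, whether fixed or computed from the pilot. With $w=\operatorname{sgn}$, it is honest for $\mathcal G^{\mathrm m}$.*

*(ii) Let $w=\operatorname{sgn}$. At every benchmark of Theorem 2, $e_\beta(\hat L)=B^{\mathrm m}$ for all $\beta$. There, $\hat L$ equals Okamoto's estimator minus $z\{(V^{\mathrm m}+\omega)/N\}^{1/2}$, up to $o_p(n^{-1/2})$.*

*(iii) Let $w=\tilde w$. At every benchmark of Theorem 3, $e_\beta(\hat L)=B^{\mathrm s}$ whenever $c=\lambda\zeta$. In particular, $\lambda=0$ is optimal for all $\beta$ at every such benchmark with balanced attrition.*

Theorems 2 and 3 are therefore sharp, and not knowing the density has no first-order cost. The constant $\lambda$ selects the trimming share at which the procedure is optimal. Coverage does not depend on that choice.

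## 5 Numerical Illustration

Table 1 evaluates the formulas for normal outcomes with unit variance, exact monotonicity, balanced attrition and $p=1/2$. The sample mean has variance one, and the control arm adds $\omega$ in every case.

| Attrition rate | 1% | 5% | 10% | 20% | 50% |
|---|---|---|---|---|---|
| $\kappa$ | 0.02 | 0.10 | 0.20 | 0.40 | 1.00 |
| Clipping constant $k$ | 1.72 | 1.18 | 0.94 | 0.71 | 0.44 |
| Symmetry, $V^{\mathrm s}$ | 1.09 | 1.31 | 1.54 | 1.92 | 2.96 |
| Mean-median coincidence, $V^{\mathrm m}$ | 1.60 | 1.73 | 1.88 | 2.20 | 3.14 |
| No restriction | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

*Table 1: Efficient variances under balanced attrition.*

Okamoto's application is the experiment of Muralidharan et al. (2019). Its control and treatment arms have 305 and 314 students and lose 10.5% and 15.3% of them, so the roles of the arms are reversed. With $\vartheta_L=1$, these figures give $N\approx273$, $\kappa\approx0.26$ and $\sqrt N\hat\varepsilon\approx0.9$.

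For this design, take unit-variance normal outcomes, $H=F$, $\omega=1$, $\gamma=0.05$ and $\beta=1/2$.

- At $c=0$, $B^{\mathrm s}\approx2.68$ and $B^{\mathrm m}\approx2.84$. The conventional bound for a difference in means has excess length 2.33, so it is not honest even under symmetry.
- At $c=0.9$, $B^{\mathrm s}\approx3.88$ and $B^{\mathrm m}\approx3.97$.

With normal outcomes, no honest method improves on the quantile procedure by more than about 6% at these two values of $c$. By Corollary 2, much larger gains in $V$ are available for flat-topped or bimodal densities.

## 6 Conclusion

Balanced attrition point identifies the always-takers' effect, but the uncertainty about balance adds a supremum penalty to the efficiency bound. For regular densities with support unbounded on both sides, mean-median coincidence restores the root-$n$ rate and makes the quantile estimator efficient. Symmetry can lower the variance further, through a score whose clipping constant is determined by the experiment.

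The results are first-order asymptotic, and the tuning sequences in Section 4 were chosen to keep the proofs short. Finite-sample tuning, covariates and an unknown direction of monotonicity are not treated here.

## Appendix: Proof of Theorems

Throughout, $P_n^\circ$ is the benchmark with $H$ replaced by $F$.

**Proof of Theorem 1.** Put $t=N^{-1/2}$ and $u_0=c\,dH/dF$, so that $\mathbb E[u_0]=c$. Since $B\ge\zeta\sqrt\omega>0$, it suffices to fix $0<h<h'<B$ and show that

$$\limsup_{n\to\infty}P_n[\tau-L_n\le ht]<\beta .$$

*Step 1: nearby structures.* Take $g\in T$ with path $G_t$, and a bounded function $u\ge0$. Put $\bar u=\mathbb E[u]$ and $b=h'+\mathbb E[Yg]$. Take a bounded $g_0$ with $\int g_0\,dF_0=0$ and $\int yg_0\,dF_0=1$. By truncating, centring and rescaling $(y-\eta)/\sigma_0^2$, we can make $\iota=\sigma_0^2\int g_0^2\,dF_0$ arbitrarily close to one.

Let $P_n'$ be the structure of Section 2.1 with the same $p$ and with:

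- always-taker law $G_t$ and trimming share $\bar ut$;
- contaminating law $u\,dF/\bar u$, or any law if $\bar u=0$;
- control outcome law $(1+tbg_0)\,dF_0$;
- control response rate $\alpha_0\{1-t(\bar u-c)\kappa_0/\kappa\}$.

Its treated response rate equals that of $P_n$ multiplied by $1+t(\bar u-c)\kappa_1/\kappa+O(t^2)$. For some $C$, it belongs to $\mathcal P_n(C)$ for all large $n$. Its treatment effect is $\tau-h't+o(t)$, which is eventually below $\tau-ht$. Honesty therefore gives

$$\limsup_{n\to\infty}P_n'[\tau-L_n\le ht]\le\gamma, \tag{A.1}$$

where $\tau$ still denotes the benchmark value.

*Step 2: the likelihood ratio.* Under $P_n'$, the treated respondents have law $(1-\bar ut)\,dG_t+tu\,dF$. We check that this path is differentiable in quadratic mean with score $g+u-\bar u$.

Let $r_t$ be the $F$-density of the absolutely continuous part of $(1-\bar ut)G_t$. The singular part has mass $o(t^2)$, and $(\sqrt{r_t}-1)/t\to(g-\bar u)/2$ in $L_2(F)$. On $\{r_t\ge1/2\}$, the function

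$$\frac{\sqrt{r_t+tu}-\sqrt{r_t}}{t}=\frac{u}{\sqrt{r_t+tu}+\sqrt{r_t}}$$

is bounded and tends to $u/2$ in probability. On the complement, which has probability $O(t^2)$, its square is at most $u/t$. It therefore tends to $u/2$ in $L_2(F)$, which proves the claim. Under $P_n$, the corresponding score is $u_0-c$.

The likelihood ratios of $P_n$ and $P_n'$ to $P_n^\circ$ factor into binomial terms for the response indicators and, given those indicators, independent terms for the outcomes. Apply a Taylor expansion to the former and local asymptotic normality to the latter (van der Vaart, 1998, Lemma 25.14). The two binomial terms contribute the information

$$\frac{(\bar u-c)^2}{\kappa^2}\left(\frac{\kappa_1^2}{\kappa_1}+\frac{\kappa_0^2}{\kappa_0}\right)=\frac{(\bar u-c)^2}{\kappa}.$$

By Le Cam's third lemma, the sample log likelihood ratio of $P_n'$ to $P_n$ converges under $P_n$ to $\mathcal N(-J/2,J)$, where

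$$J=\mathbb E\big[\{g+u-u_0-(\bar u-c)\}^2\big]+\frac{(\bar u-c)^2}{\kappa}+\iota\,\frac{b^2}{\omega}.$$

The Neyman–Pearson lemma and (A.1) yield

$$\limsup_{n\to\infty}P_n[\tau-L_n\le ht]\le\Phi(\sqrt J-z).$$

It remains to choose $g$, $u$ and $g_0$ so that $\sqrt J<\zeta$.

*Step 3: duality.* In the Hilbert space $L_2^0(F)\times\mathbb R^2$, consider the nonempty convex set

$$\mathcal K=\left\{\left(g+u-u_0-(\bar u-c),\ \frac{\bar u-c}{\sqrt\kappa},\ \frac{h'+\mathbb E[Yg]}{\sqrt\omega}\right):\ g\in T,\ u\ge0\text{ bounded}\right\}.$$

Its distance $\rho$ from the origin equals $\inf\sqrt J$. Suppose $\rho\ge\zeta$. Projecting the origin onto the closure of $\mathcal K$ gives a unit vector $(\chi,x_1,x_2)$ whose inner product with each element of $\mathcal K$ is at least $\rho$. That is, for all $g$ and $u$,

$$\mathbb E[\chi g]+\frac{x_2}{\sqrt\omega}\big(h'+\mathbb E[Yg]\big)+\mathbb E\left[\Big(\chi+\frac{x_1}{\sqrt\kappa}\Big)(u-u_0)\right]\ge\rho .$$

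Because $T$ is linear, $\mathbb E[\chi g]=-x_2\mathbb E[Yg]/\sqrt\omega$ for all $g\in T$. Because $u$ can be any large multiple of an indicator, $\chi+x_1/\sqrt\kappa\ge0$ almost surely. Taking $g=u=0$ gives

$$\frac{x_2h'}{\sqrt\omega}\ge\rho+\mathbb E\left[\Big(\chi+\frac{x_1}{\sqrt\kappa}\Big)u_0\right]>0 . \tag{A.2}$$

Hence $x_2>0$, and $\psi=-\sqrt\omega\,\chi/x_2$ belongs to $\Psi$. Since $\psi$ has mean zero,

$$0\le M(\psi)\le\frac{x_1\sqrt\omega}{x_2\sqrt\kappa},\qquad\sigma(\psi)^2\le\frac{\omega}{x_2^2}\big(\mathbb E[\chi^2]+x_1^2+x_2^2\big)=\frac{\omega}{x_2^2}.$$

Multiplying (A.2) by $\sqrt\omega/x_2$, we obtain

$$h'\ge\rho\,\sigma(\psi)+c\Big(M(\psi)-\int\psi\,dH\Big)\ge B .$$

This contradicts $h'<B$. Thus $\rho<\zeta$. $\square$

**Proof of Corollary 1.** The paths $(1+tg)\,dF$ show that the bounded mean-zero functions form a tangent space. They are dense in $L_2^0(F)$, so $\Psi=\{y-\mu\}$. Apply Theorem 1, letting $\beta\downarrow\gamma$ when $\bar y=\infty$. $\square$

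**Proof of Theorem 2 and Remark 1.** Let $\xi(y)=y-\mu-\psi^{\mathrm m}(y)$. Let $T$ consist of the bounded mean-zero functions $g$ with $\mathbb E[\xi g]=0$. Since $\xi\ne0$, there is a bounded mean-zero $g_1$ with $\mathbb E[\xi g_1]=1$.

Fix $g\in T$. The density $f$ is continuous and positive at $\mu$. Hence the mean minus the median of $(1+tg+xg_1)\,dF$ is continuous in $(t,x)$ near zero, and equals $x+o(|t|+|x|)$. By the intermediate value theorem, it vanishes at some $x_t=o(t)$. The path $(1+tg+x_tg_1)\,dF$ lies in $\mathcal G^{\mathrm m}$ and has the required score and mean. So $T$ is a tangent space.

Within the bounded mean-zero functions, $T$ is the kernel of $g\mapsto\mathbb E[\xi g]$. Any element of $L_2^0(F)$ orthogonal to $T$ is therefore a multiple of $\xi$. Consequently,

$$\Psi=\{\theta(y-\mu)+(1-\theta)\psi^{\mathrm m}:\ \theta\in\mathbb R\}.$$

As the support is unbounded on both sides, only $\theta=0$ gives $M(\psi)<\infty$. Substituting $\psi^{\mathrm m}$ into Theorem 1 gives $B^{\mathrm m}$.

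For Remark 1, repeat the argument with the third central moment in place of the mean minus the median. Then $\xi(y)=(y-\mu)^3-3\,\mathbb E[(Y-\mu)^2]\,(y-\mu)$ and $\Psi=\{y-\mu+\theta\xi:\theta\in\mathbb R\}$. No member is bounded above. $\square$

**Proof of Theorem 3.** Take $\mu=0$. For $\theta\in\mathbb R$ and a bounded, even, mean-zero $g$, let $G_t$ be the law $(1+tg)\,dF$ shifted by $t\theta$. It is symmetric with mean $t\theta$.

Finite Fisher information makes the location family differentiable in quadratic mean (Lehmann and Romano, 2005, Section 12.2), and translation is continuous in $L_2(\mathbb R)$. Hence $G_t$ has score $\theta\ell+g$. Integration by parts gives $\mathbb E[Y\ell]=1$, and $\mathbb E[Yg]=0$. These scores therefore form a tangent space, for which

$$\Psi=\{\psi\in L_2(F):\ \psi\text{ is odd and }\mathbb E[\psi\ell]=1\}.$$

Take $\psi\in\Psi$ with $M=M(\psi)<\infty$. Then $|\psi|\le M$ and $c\int\psi\,dH=0$. By (3.1),

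$$1=\mathbb E[\psi\ell]\le\mathbb E[\psi\ell_k]+M\,\mathbb E[(|\ell|-k)_+]=\mathbb E[\psi\ell_k]+\kappa Mk+\lambda MR_k .$$

Add $\omega s_k$ to both sides. Apply the Cauchy–Schwarz inequality to the vectors $(\psi,\sqrt\kappa M,\sqrt\omega)$ and $(\ell_k,\sqrt\kappa k,\sqrt\omega s_k)$ to get

$$1+\omega s_k\le\{\sigma(\psi)+\lambda M\}R_k .$$

Both inequalities are equalities at $\psi^{\mathrm s}=\ell_k/s_k$, for which $M=k/s_k$. Multiplying by $\zeta/R_k$ shows that $B=B^{\mathrm s}$.

Finally, $s_k=\mathbb E[\ell_k^2]+k\,\mathbb E[(|\ell|-k)_+]$. When $\lambda=0$, this equals $\mathbb E[\ell_k^2]+\kappa k^2$. Then $R_k^2=s_k(1+\omega s_k)$ and $B^{\mathrm s}=\zeta\sqrt{1/s_k+\omega}$. $\square$

**Proof of Corollary 2.** Use the set $\Psi$ from the preceding proof. It contains $\operatorname{sgn}(\ell)/\mathbb E|\ell|$, so

$$V^{\mathrm s}\le\frac{F(\ell\ne0)+\kappa}{(\mathbb E|\ell|)^2}. \tag{A.3}$$

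Since $\mathbb E|\ell|=\int|f'|\ge2\max f$, the first claim follows.

If $f$ is unimodal, then $\mathbb E|\ell|=2f(\mu)$. Every $\psi\in\Psi$ satisfies $1=\mathbb E[\psi\ell]\le2f(\mu)M(\psi)$, so $V^{\mathrm s}\ge\kappa/\{4f(\mu)^2\}$.

For the Laplace density, $|\ell|$ is constant and $\psi^{\mathrm s}=\psi^{\mathrm m}$. For the other limit, take a continuous density that is flat on an interval and has exponential tails of total mass $x$. Then (A.3) gives $V^{\mathrm s}/V^{\mathrm m}\le(x+\kappa)/(1+\kappa)$. Let $x\downarrow0$. $\square$

**Proof of Theorem 4(i).** The pilot is independent of the main sample. It therefore suffices to prove coverage along an arbitrary sequence of structures in $\mathcal P_n(C)$ and nonrandom functions $w=w_n$ that satisfy (4.1). Put $\Delta=\hat\eta-\eta$ and $m=\hat\eta+\tau=\mu+\Delta$. We have $\hat L\le\tau$ whenever $m$ belongs to the set in (4.2).

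Under either restriction, $F_1(y\le\mu)\ge(1-\varepsilon)/2$. Since $\sqrt n\,\delta\to\infty$, the event

$$\hat y\le\mu,\qquad|\Delta|\le\delta,\qquad z\,\mathrm{se}_\eta\le\delta$$

has probability tending to one. We work on this event, on which $m\ge\hat y-\delta$.

Write $s^*=\hat s(\mu)$. Let $\mathrm{se}^*$ be $\mathrm{se}(m)$ with $\hat s(m)$ replaced by $s^*$ and $\hat v(m)$ replaced by the sample variance of $w(Y_i-\mu)$. That variance is at most $\hat v(m)$. The points $\mu$ and $\mu\pm\delta$ lie within $2\delta$ of $m$. The definition of $\hat r(m)$ and the triangle inequality therefore give, in turn,

$$|s^*-\hat s(m)|\le\frac{\hat r(m)}{\delta},\qquad A(m)\le A(\mu)-s^*\Delta+2\hat r(m),\qquad z\,\mathrm{se}(m)\ge z\,\mathrm{se}^*-\hat r(m).$$

Define

$$Z=\Big(A(\mu)-\int w(y-\mu)\,dF_1,\ \ \varepsilon-\hat\varepsilon,\ \ -\Delta\Big).$$

If $m$ fails the inequality in (4.2), the preceding bounds and (4.1) imply

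$$Z_1+Z_2+s^*Z_3>z\,\mathrm{se}^* . \tag{A.4}$$

Given the indicators $(D_i,S_i)$, the slope $s^*$ is an average of $N_1$ independent terms bounded by $1/\delta$, with a nonrandom mean $\bar s$. As $N_1\delta^2\to\infty$ in probability, $s^*-\bar s=o_p(1)$.

Every subsequence has a further subsequence along which $p$, $\alpha_0$, $\alpha_1$, $\sigma_0$, the variance of $w(Y-\mu)$ under $F_1$, and the unit vector in the direction $(1,1,\bar s)$ all converge. Along it, Lyapunov's theorem and the delta method show that $\sqrt nZ$ converges to a centred normal vector with independent coordinates. The last two coordinates have positive variance, so the limiting linear combination is nondegenerate. The three variances are estimated consistently in $\mathrm{se}^*$. Hence

$$\frac{Z_1+Z_2+s^*Z_3}{\mathrm{se}^*}\to_d\mathcal N(0,1),$$

and the probability of (A.4) tends to $\gamma$. $\square$

**Proof of Theorem 4(ii) and (iii).** The procedure is shift equivariant, so take $\mu=0$. Steps 1–3 are under $P_n^\circ$. Assumption 3.1 implies $\|f\|_\infty\le\mathbb E|\ell|$ and $\int f'^2\le\|f\|_\infty\mathbb E[\ell^2]$. Thus $f$ is bounded and Hölder continuous of order $1/2$.

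*Step 1: the pilot.* The pilot median and the pilot empirical distribution function have errors $O_p(n^{-1/4})$. Hence so do the $\tilde p_j$, uniformly in $j$. The $L_1$ distances of $\tilde f$ and $\tilde q$ from their population versions are therefore $O_p(a^{-3}n^{-1/4})=o_p(1)$. Those versions are local averages of $f$ and $-f'$ over windows of length at most $2a$, on a range that grows to $\mathbb R$. Consequently $\tilde f\to f$ and $\tilde q\to-f'$ in $L_1$, in probability.

It follows that $\tilde\ell\to\ell$ in $F$-measure. By dominated convergence, each side of the estimated equation (3.1) converges for every fixed $k$. The difference between the two sides is monotone in $k$, and its limit is strictly monotone. So $\tilde k$ converges in probability to the root $k$ of (3.1).

Thus $\tilde w\to w_\infty:=\ell_k/k$ in $L_2(F)$, in probability. The total variation of $\tilde w$ is $O(a^{-2})=O(n^{1/10})$. In part (ii), the same two statements hold trivially with $w=w_\infty=\operatorname{sgn}$.

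Put $s=\mathbb E[w_\infty\ell]>0$ and $\psi=w_\infty/s$. Then $M(\psi)=1/s$, and $\psi$ equals $\psi^{\mathrm m}$ in part (ii) and $\psi^{\mathrm s}$ in part (iii).

*Step 2: linearity of $A$.* Let $\hat F_1$ be the empirical distribution function of the treated respondents. Integration by parts gives

$$A(x)-A(0)=-\int\{\hat F_1(y+x)-\hat F_1(y)\}\,dw(y)+O_p(n^{-9/10})$$

uniformly in $x$. The remainder accounts for observations that fall on jumps of $w$.

Fix a constant $C_1$. Because $f$ is bounded, the increments of $\hat F_1-F$ over intervals of length at most $C_1\delta$ are uniformly $O_p\{(\delta\log n/n)^{1/2}\}$ (Stute, 1982). Hölder continuity gives $F(y+x)-F(y)=xf(y)+O(|x|^{3/2})$, uniformly in $y$. Both errors are $O_p\{n^{-3/4}(\log n)^{3/2}\}$ for $|x|\le C_1\delta$. They remain $o_p(n^{-1/2})$ after multiplication by the total variation of $w$. Hence

$$\sup_{|x|\le C_1\delta}|A(x)-A(0)+s_wx|=o_p(n^{-1/2}), \tag{A.5}$$

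where $s_w=\int f\,dw=\mathbb E[w\ell]=s+o_p(1)$.

Since $C_1$ is arbitrary, (A.5) gives $\hat s(m)=s+o_p(1)$ and $\hat r(m)=o_p(n^{-1/2})$, uniformly over $|m|\le C_1\delta$. Integrating $w^2$ by parts in the same way gives $\hat v(m)=\mathbb E[w_\infty^2]+o_p(1)$. Therefore $\sqrt N\,\mathrm{se}(m)=s\,\sigma(\psi)+o_p(1)$, uniformly on that range.

*Step 3: inversion.* Because $f(0)>0$ and $\hat\varepsilon=O_p(n^{-1/2})$, we have $\hat y-\delta\in[-C_1\delta,-\delta]$ with probability tending to one, for some $C_1$. Uniformly over $|m|\le C_1\delta$, the inequality in (4.2) reads

$$A(0)-\hat\varepsilon-s_wm\le zs\,\sigma(\psi)/\sqrt N+o_p(n^{-1/2}).$$

Given the pilot, $w-w_\infty$ has mean zero and vanishing variance under $F$. So $A(0)$ equals the average of $w_\infty(Y_i)$ up to $o_p(n^{-1/2})$. The crossing point is thus $O_p(n^{-1/2})$, and it lies inside $(-\delta,\delta)$ with probability tending to one. Solving for it,

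$$\hat L=\frac1{N_1}\sum_{i:\,D_iS_i=1}\psi(Y_i)-M(\psi)\hat\varepsilon-\hat\eta-\frac{z\,\sigma(\psi)}{\sqrt N}+o_p(n^{-1/2}). \tag{A.6}$$

When $w=\operatorname{sgn}$, Okamoto's sample quantile is $O_p(n^{-1/2})$ and solves $A(m)=\hat\varepsilon+O_p(1/n)$. By (A.5), Okamoto's estimator has the expansion (A.6) without the term in $z$.

*Step 4: the limit law.* The sequence $P_n$ is contiguous to $P_n^\circ$, with score $c(dH/dF-1)$ for the treated respondents. The expansions in Step 3 therefore hold under $P_n$ as well.

By Le Cam's third lemma, $\sqrt N$ times the average in (A.6) converges to $\mathcal N(c\int\psi\,dH,\ \mathbb E[\psi^2])$. Also $\sqrt N\hat\varepsilon\to_d\mathcal N(c,\kappa)$ and $\sqrt N(\hat\eta-\eta)\to_d\mathcal N(0,\omega)$, and the three limits are independent. Hence

$$\sqrt N(\tau-\hat L)\to_d\mathcal N\left(c\Big(M(\psi)-\int\psi\,dH\Big)+z\,\sigma(\psi),\ \ \sigma(\psi)^2\right).$$

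The $\beta$-quantile of this law is $c\{M(\psi)-\int\psi\,dH\}+\zeta\sigma(\psi)$. It equals $B^{\mathrm m}$ in part (ii). In part (iii), it equals $B^{\mathrm s}$ when $c=\lambda\zeta$. $\square$
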